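# Combinatorial Multi-Access Coded Caching with Private Caches: The Optimal Uncoded-Placement Rate within a Factor of $8r^{3/2}$ for $N\ge K$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the caching network in which each of $K=\binom{\Lambda}{r}$ users reads its own $r$-subset of $\Lambda$ access caches and also has a private cache. Throughout, $r\ge2$, the library has $N\ge K$ files, the placement is uncoded, and the file size is unrestricted. Singh, Mahesh and Rajan gave a scheme for private memory $N/K$. We give a scheme and a lower bound for every pair of memory sizes, and prove that they differ by a factor of at most $8r^{3/2}$. The delivery cancels interference with nested commutators. For suitable replication factors and $\Lambda\to\infty$, every one-shot scheme, including any memory-sharing combination of the earlier uncoded schemes, has a rate larger by a factor $\Omega(e^{r/e}r^{-7/2})$. A second scheme keeps the placement of Singh et al. and strictly lowers their rate at each of their memory points with nonempty access caches and positive rate. For private memory $N/K$ and access memory $N(\Lambda-r-1)/\Lambda$, it is exactly optimal among uncoded placements.

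**Index Terms**—Coded Caching, Combinatorial Multi-Access Network, Private Caches, Index Coding, Order Optimality

## I. Introduction

*Coded caching* uses content stored during a *placement phase* to make one broadcast useful to many users during a *delivery phase*. Maddah-Ali and Niesen [1] introduced it for users with dedicated caches. Their scheme, the MAN scheme, is optimal under uncoded placement when there are at least as many files as users [2].

In the combinatorial multi-access network, there is one user for every $r$-subset of $\Lambda$ caches. Muralidhar, Katyal and Rajan [3] gave a scheme for it, which Brunero and Elia [4] proved optimal under uncoded placement for $N\ge K$. Coded placement can lower the rate further [5], and is outside the scope of this paper.

Singh, Mahesh and Rajan [6] added a private cache at every user, obtaining the combinatorial multi-access plus private (CMAP) network. Their main theorem gives an achievable rate for private memory $M_p=N/K$. Their later work [7] allows other values of $M_p$ when the users served by a MAN message always have an access cache in common. Both papers give lower bounds, but no general multiplicative gap to the optimum.

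The difficulty is to use the two kinds of cache together. The access caches can merge MAN messages whose recipients share access caches. In a large network, however, the recipients of most messages share none. We re-encode the messages into short strings indexed by $s$-subsets of the access caches, so that each user needs only the strings indexed by subsets of its own caches.

The closest earlier idea is the interference elimination of Wan et al. [8], which codes MAN messages across the relays of a combination network at memory $N/K$. We also use the delivery of [3], the erasure-coding step of [9], [10], the subfile sizes of decentralized caching [11], and the converse method of [2], [4]. Our cancellation is an instance of the classical fact that Lie polynomials are primitive [12].

### A. Our Contributions

All results assume $r\ge2$, $N\ge K$ and uncoded placement.

- We give a scheme and a lower bound for all memory pairs, within a factor $8r^{3/2}$ of each other.
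- We show that no guarantee polynomial in $r$ is possible with one-shot delivery, which is the kind used in [1], [3], [6], [7].
- With their own placement, we strictly lower the rates of [6, Theorem 2] and [7, Theorem 3] whenever the access caches are nonempty and those rates are positive.
- We determine the optimal rate exactly for $M_p=N/K$ and $M_a=N(\Lambda-r-1)/\Lambda$.

*Organization of the paper:* Section II gives the model and the tools. Section III states the general results and Section IV proves them. Section V compares rates numerically, Section VI treats the exactly solvable case, and Section VII concludes.

*Notation:* We write $[a]=\{1,\dots,a\}$, $x^+=\max(x,0)$, and $\oplus$ for bitwise XOR. For real $m$, $\binom ms=m(m-1)\cdots(m-s+1)/s!$. The length of a word $w$ is $|w|$, and $\varepsilon$ is the empty word.

## II. System Model and Preliminaries

### A. System Model

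A server holds files $W_1,\dots,W_N$ of $B$ bits each. There are $\Lambda$ access caches of $M_a$ files each. For every $r$-subset $U\subseteq[\Lambda]$, a user $U$ reads the access caches in $U$ and a private cache of $M_p$ files. We assume $2\le r\le\Lambda$ and $N\ge K=\binom\Lambda r$.

1. *Placement phase:* Each cache stores a subset of the library bits, chosen before the demands are known.
2. *Delivery phase:* User $U$ requests $W_{d_U}$, and the demands are revealed. The server broadcasts at most $RB$ bits, from which every user must recover its file using the caches it reads.

We describe the memories by the replication factors
$$t=\frac{\Lambda M_a}{N},\qquad p=\frac{KM_p}{N}.$$

**Definition 1.** $R^*_{UC}(t,p)$ is the infimum of the worst-case rate $R$ over all file sizes, uncoded placements and deliveries. A rate is *achievable* if it is a limit of rates of such schemes.

The function $R^*_{UC}$ is nonincreasing in each argument, and it is convex by memory sharing.

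### B. Earlier Schemes

For integer $t$, split each file into equal subfiles $W_{n,T}$, one for each $t$-subset $T\subseteq[\Lambda]$. Access cache $a$ stores those with $a\in T$. All our schemes use this access placement. Let $\mathcal U_T$ be the set of users disjoint from $T$, and put
$$K_t=|\mathcal U_T|=\binom{\Lambda-t}{r}.$$
At $p=0$, the scheme of [3] has rate $\binom{\Lambda}{t+r}/\binom\Lambda t$. At $p=K_t$, every user can store all it lacks, and the rate is zero.

For an integer $1\le p<K_t$, the placement of [6] splits $W_{n,T}$ into equal mini-subfiles $W_{n,T,P}$, one for each $p$-subset $P\subseteq\mathcal U_T$. The users in $P$ store $W_{n,T,P}$. The MAN message of a set $G\subseteq\mathcal U_T$ is
$$X_{T,G}=\bigoplus_{U\in G}W_{d_U,T,G\setminus\{U\}}.\tag{1}$$
Each $U\in G$ has every summand except its own.

Let $\beta_i$ be the fraction of $(p+1)$-subsets $G\subseteq\mathcal U_T$ with $|\bigcap_{U\in G}U|=i$. The rates of [6], [7] can be written as
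$$R_0(t,p)=(K_t-p)\left[\frac{\beta_0}{\binom{t+r}{r}}+\sum_{i=1}^{r-1}\frac{\beta_i}{(p+1)\binom{t+i}{i}}\right].\tag{2}$$
This is [6, Theorem 2] for $p=1$, where $(K_t-1)\beta_i=\binom ri\binom{\Lambda-t-r}{r-i}$. It is [7, Theorem 3] for $\Lambda<t+r+r/p$, where $\beta_0=0$.

### C. Index Coding Preliminaries

We use the acyclic bound [13], [2] in the following form.

**Lemma 1.** Fix an uncoded placement, distinct demands and an ordering $U_1,\dots,U_K$ of the users. Let $A_j$ be the set of bits of $W_{d_{U_j}}$ available to none of $U_1,\dots,U_j$. Then $RB\ge\sum_j|A_j|$.

*Proof.* Fix all bits outside $\bigcup_jA_j$. The side information of $U_j$ is then determined by $A_1,\dots,A_{j-1}$. Hence the broadcast determines $A_1,A_2,\dots$ in turn. ∎

**Definition 2.** A delivery is *one-shot* if it has two properties. First, each broadcast bit equals $\bigoplus_{U\in G}b_U$ for a set $G$ of users, where $b_U$ is a bit of $W_{d_U}$ available to all users in $G\setminus\{U\}$. Second, each requested bit that $U$ lacks occurs as $b_U$ in some broadcast bit.

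We also need Bollobás's theorem [14]. Suppose that pairs of sets $(A_j,A'_j)$ satisfy $|A_j|\le a$ and $|A'_j|\le b$, and that $A_j\cap A'_l=\emptyset$ exactly when $j=l$. Then there are at most $\binom{a+b}{a}$ pairs.

### D. Hypergeometric Preliminaries

Let $H(a,k)=|S\cap[k]|$, where $S$ is a uniform $a$-subset of $[\Lambda]$. Its mean is $\mu=ak/\Lambda$, and for $k\ge1$ its variance satisfies $\sigma^2\le\mu(1-\mu/k)$. A most likely value is
$$\operatorname{mo}(a,k)=\left\lfloor\frac{(a+1)(k+1)}{\Lambda+2}\right\rfloor .$$
We have
$$\mu<\operatorname{mo}(a,k)+1,\qquad \Pr[H(a,k)=\operatorname{mo}(a,k)]\ge(1+12\sigma^2)^{-1/2}.\tag{3}$$
The first inequality follows from $2ak\le\Lambda(a+k)$. For the second, let $h$ be the largest probability and add an independent uniform variable on $[0,1]$. The sum has density at most $h$, so its variance $\sigma^2+1/12$ is at least $1/(12h^2)$.

## III. Main Results

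For integers $0\le t\le\Lambda-r$ and $0\le s\le r$, define
$$\phi_s=\Pr[H(t+s,r)\le s],\qquad 
\rho_s=\phi_s\frac{\binom{\Lambda}{t+s}}{\binom\Lambda t}=\phi_s\frac{\binom{\Lambda-t}{s}}{\binom{t+s}{s}}.$$
Since $\phi_r=1$, the rate of [3] is $\rho_r$. The assumptions of Section II-A apply to every statement below.

**Theorem 1 (Achievability).** Let $0\le t\le\Lambda-r$ be an integer, let $0<p<K_t$ be real, and put $\theta=p/K_t$. Let $m>r-1$ be the unique real solution of
$$(m-r+2)\binom{m}{r-1}=\frac1\theta .\tag{4}$$
Then the following rate is achievable with uncoded placement:
$$R_1(t,p)=(1-\theta)\min\left\{\rho_r,\ \min_{0\le s\le r-1}\frac{\rho_s}{\theta\binom ms}\right\}.\tag{5}$$

*Proof.* See Section IV-A. ∎

**Theorem 2 (Achievability for the placement of [6]).** For integers $0\le t\le\Lambda-r$ and $1\le p<K_t$, the placement of [6] achieves
$$R_2(t,p)=(K_t-p)\sum_{i=0}^{r-1}\beta_i\min\left\{\frac{\phi_i}{(p+1)\binom{t+i}{i}},\ \frac1{\binom{t+r}{r}}\right\}.\tag{6}$$
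Moreover, $R_2\le R_0$. The inequality is strict if $t\ge1$ and either $p=1$ or $\Lambda<t+r+r/p$.

*Proof.* The scheme is in Section IV-A. Comparing (6) with (2) term by term gives $R_2\le R_0$. If $t\ge1$ and $i<r$, a $(t+i)$-set can contain $i+1$ elements of $[r]$, so $\phi_i<1$. In both stated cases some $\beta_i$ with $i\ge1$ is positive, which gives strictness. ∎

For the lower bound, put
$$\alpha_k(t)=\frac{\binom{\Lambda-k}{t}}{\binom\Lambda t},\qquad \nu(j)=\min\Big\{k:\binom kr\ge j\Big\}.$$
Note that $\alpha_r(t)=K_t/K$. On the grid of integers $0\le t\le\Lambda$, $0\le p\le K_t$, define
$$f(t,p)=\sum_{j=1}^{K_t}\alpha_{\nu(j)}(t)\left(1-\frac{jp}{K_t}\right)^+.\tag{7}$$
Let $\breve f(x,y)$ be the minimum of $\mathbb E f(t,p)$ over random grid points with $\mathbb Et\le x$ and $\mathbb Ep\le y$.

**Theorem 3 (Lower Bound).** For all $x,y\ge0$, $R^*_{UC}(x,y)\ge\breve f(x,y)$.

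*Proof.* See Section IV-B. ∎

**Theorem 4 (Multiplicative Gap).** For all $2\le r\le\Lambda$, $N\ge K$ and $x,y\ge0$,
$$\breve f(x,y)\le R^*_{UC}(x,y)\le 8r^{3/2}\,\breve f(x,y).$$
The upper bound is met by memory sharing among the points of Theorem 1 and the points with $p=0$ or $p=K_t$.

*Proof.* See Section IV-C. ∎

The last result of this section shows that no combination of the earlier uncoded schemes has such a guarantee.

**Proposition 1.** Fix $r\ge3$, $t=r^2$ and $p=\binom{t+r}{r}$. Let $R_{OS}$ be the infimum of the rates of one-shot deliveries over all uncoded placements at $(t,p)$. Then
$$\liminf_{\Lambda\to\infty}\frac{R_{OS}}{R_1(t,p)}\ge\frac{e^{r/e}}{201\,(r+1)^{7/2}}.$$

*Proof.* See Section IV-D. ∎

## IV. Achievability and Lower Bound

### A. Achievability Schemes

Two examples show the ideas behind the schemes.

**Example 1.** Let $\Lambda=4$, $r=2$ and $t=p=1$, so that a file has 12 mini-subfiles. For $a\ne b$, exactly two users avoid cache $a$ and read cache $b$. Let $Y_{a,b}$ be their MAN message for $T=\{a\}$. For instance,
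$$Y_{3,1}=W_{d_{12},3,14}\oplus W_{d_{14},3,12}.$$
The scheme of [6] sends the six strings $C_{ab}=Y_{a,b}\oplus Y_{b,a}$. However, user $ab$ can compute $C_{ab}$ from its access caches. The five strings $C_{12}\oplus C_S$, $S\ne12$, therefore give every user all six. The rate falls from $1/2$ to $5/12$.

**Example 2.** Let $r=2$ and consider the users $12,13,23$. Label message pieces $X(\cdot,\cdot,\cdot)$ by one word per user. The word of user $\{i<j\}$ is $\varepsilon$, $j$ or $ji$, and this user wants the pieces in which its word is $ji$.

For each label, let $Y_i$ contain the XOR of the pieces whose labels arise by appending $i$ to one of the three words. Then
$$\begin{aligned}
Y_2(\varepsilon,3,\varepsilon)&=X(2,3,\varepsilon),\\
Y_2(\varepsilon,\varepsilon,3)&=X(2,\varepsilon,3)\oplus X(\varepsilon,\varepsilon,32),\\
Y_3(2,\varepsilon,\varepsilon)&=X(2,3,\varepsilon)\oplus X(2,\varepsilon,3).
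\end{aligned}$$
User $23$ adds these strings and obtains $X(\varepsilon,\varepsilon,32)$. The other pieces cancel because appending letters to different words commutes. If each extra letter shrinks a piece by a factor $q$, then $Y_i$ is at most $1/q$ times the total size of the pieces.

Both schemes end with the following broadcast step. It is the delivery of [3] with access degree $s$, followed by erasure coding as in [9], [10]. In the rest of this subsection, string sizes are measured in subfiles.

**Lemma 2.** Let $0\le s\le r$. For all disjoint $T,I\subseteq[\Lambda]$ with $|T|=t$ and $|I|=s$, let $Y_{T,I}$ be a string of size at most $\ell$ computed from the demands and $W_{1,T},\dots,W_{N,T}$. Then a broadcast of rate $\ell\rho_s$ gives every user $U$ all $Y_{T,I}$ with $I\subseteq U$ and $T\cap U=\emptyset$.

*Proof.* Pad the strings to size $\ell$. For each $(t+s)$-set $S$, put
$$C_S=\bigoplus_{I\subseteq S,\ |I|=s}Y_{S\setminus I,\,I}.$$
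If $|S\cap U|>s$, every $S\setminus I$ meets $U$, so $U$ can compute $C_S$. Thus each user lacks at most $\phi_s\binom{\Lambda}{t+s}$ of the strings $C_S$. The server sends that many parity symbols of a systematic MDS code applied to them, at rate $\ell\rho_s$. Every user then knows every $C_S$.

Now take $S=T\cup I$ with $I\subseteq U$. For every other $s$-subset $I'$ of $S$, the set $S\setminus I'$ meets $I$. So $U$ can remove all summands of $C_S$ except $Y_{T,I}$. ∎

#### 1) The scheme of Theorem 2

Say that a $(p+1)$-set $G$ has type $i$ if its members have exactly $i$ caches in common. We deliver each type separately, in the cheaper of two ways.

In the first, $Y_{T,I}$ is the concatenation of the messages $X_{T,G}$ with $\bigcap_{U\in G}U=I$, where $|I|=i$. By symmetry its size is
$$\frac{\beta_i\binom{K_t}{p+1}}{\binom{\Lambda-t}{i}\binom{K_t}{p}}=\frac{\beta_i(K_t-p)}{(p+1)\binom{\Lambda-t}{i}}.$$
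Lemma 2 with $s=i$ delivers each message to all its recipients and gives the first term in (6).

In the second, $Y_{T,U}$ is the concatenation of the mini-subfiles $W_{d_U,T,G\setminus\{U\}}$ over the sets $G\ni U$ of type $i$. Its size is $\beta_i(K_t-p)/K_t$. Lemma 2 with $s=r$ gives the second term. ∎

#### 2) The scheme of Theorem 1

Memory sharing between $p=0$ and $p=K_t$ gives the rate $(1-\theta)\rho_r$. For the other terms of (5), fix $0\le s\le r-1$, a rational $q>m$ and a large integer $D$. Give a word $w$ over $[\Lambda]$ the weight $q^{-|w|}$.

An *$I$-suffix* is a word whose set of letters is $I$ and whose first letter occurs only once. The only $\emptyset$-suffix is $\varepsilon$. Read an $I$-suffix from right to left. Its letters first appear in one of $|I|!$ orders, and between the $j$-th and $(j+1)$-th new letters lies an arbitrary word on the $j$ letters already seen. So, for $|I|\le r-1$, the $I$-suffixes have total weight
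$$|I|!\prod_{j=0}^{|I|-1}\frac{1/q}{1-j/q}=\binom{q}{|I|}^{-1}.\tag{8}$$

For a user $U$, let $u=\max U$. Let $\Omega_U$ consist of $\varepsilon$ and all words $uw$ of length at most $D$, where $w$ is a word over $U\setminus\{u\}$. Call a word of $\Omega_U$ *complete* if it contains every letter of $U$. Let $\omega$ be the total weight of $\Omega_U$, and let $\vartheta\omega$ be the weight of its complete words. Neither number depends on $U$.

A word with letter set $I$ factors uniquely as an arbitrary word over $I$ followed by an $I$-suffix. Taking $I=U\setminus\{u\}$ and using (8), we get, as $D\to\infty$,
$$\omega\to1+\frac1{q-r+1},\qquad \vartheta\omega\to\frac{1}{(q-r+1)\binom q{r-1}}.$$
Consequently
$$\vartheta\to\frac1{(q-r+2)\binom q{r-1}}<\theta.\tag{9}$$
Take $D$ so large that $0<\vartheta\le\theta$. All sizes below are rational, so they are whole numbers of bits for a suitable $B$.

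*Placement Phase:* Split $W_{n,T}$ into mini-subfiles $W_{n,T,P}$, one for every $P\subseteq\mathcal U_T$, of size $\vartheta^{|P|}(1-\vartheta)^{K_t-|P|}$. The users in $P$ store $W_{n,T,P}$. Each private cache holds $N\vartheta K_t/K\le M_p$ files.

*Delivery Phase:* Fix $T$ and form the messages (1) for all $G\subseteq\mathcal U_T$. The size of $X_{T,G}$ is
$$\frac{1-\vartheta}{\vartheta}\,\vartheta^{|G|}(1-\vartheta)^{K_t-|G|},\tag{10}$$
where $X_{T,\emptyset}$ is taken to be a zero string of this size.

A *label* is a tuple $\xi=(\xi_V)_{V\in\mathcal U_T}$ with $\xi_V\in\Omega_V$. Its length is $|\xi|=\sum_V|\xi_V|$, and $G(\xi)$ is the set of users whose words are complete. Cut $X_{T,G}$ into pieces $X(\xi)$, one for each label with $G(\xi)=G$, of size
$$\frac{1-\vartheta}{\vartheta}\,\omega^{-K_t}q^{-|\xi|}.\tag{11}$$
These sizes sum to (10). Since (11) depends only on $|\xi|$, we can extend $X$ by XOR to formal $\mathbb F_2$-sums of labels of equal length.

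We now define linear operators on formal sums of labels, written on the right. The operator $E_{V,i}$ replaces $\xi_V$ by $\xi_Vi$ if this word belongs to $\Omega_V$, and sends $\xi$ to zero otherwise. Put
$$E_i=\sum_{V\in\mathcal U_T}E_{V,i},\qquad E_w=E_{w_1}\cdots E_{w_k}\quad\text{for }w=w_1\cdots w_k,$$
with $E_\varepsilon$ the identity. Thus $\xi E_w$ is a sum of labels of length $|\xi|+|w|$.

For an $s$-set $I$ disjoint from $T$, let $Y_{T,I}$ be the concatenation of the strings $X(\xi E_w)$ over all labels $\xi$ and all $I$-suffixes $w$ with $\xi E_w\neq0$. There are finitely many such pairs. The server applies Lemma 2 to these strings.

*Decodability:* Fix $U\in\mathcal U_T$. Let $w$ be a word with letter set $U$. Its shortest suffix with $s$ distinct letters is an $I$-suffix for some $I\subseteq U$. Write $w=w'w''$, where $w''$ is this suffix. Then $X(\xi E_w)$ is the XOR of the strings $X(\xi'E_{w''})$ over the labels $\xi'$ in $\xi E_{w'}$. Hence $U$ can compute $X(\xi E_w)$ for every $\xi$ and every such $w$.

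Let $v=v_1\cdots v_k\in\Omega_U$ be complete. With $[A,A']=AA'+A'A$, define
$$L_v=[\cdots[[E_{v_1},E_{v_2}],E_{v_3}],\dots,E_{v_k}].$$
This is a sum of operators $E_w$ in which $w$ is a rearrangement of $v$. So $U$ can compute $X(\xi L_v)$ for every label $\xi$.

Operators belonging to different users commute, since they change different coordinates. Induction on $k$ gives $L_v=\sum_VL_{V,v}$, where $L_{V,v}$ is the same nested commutator formed from the operators $E_{V,i}$. If $V\ne U$, some letter $i$ of $v$ lies outside $V$. Then $E_{V,i}=0$, and so $L_{V,v}=0$. Therefore $L_v=L_{U,v}$.

Now let $\xi_U=\varepsilon$. For $j\ge2$ we have $v_j\ne\max U$, so $\xi E_{U,v_j}=0$. At each level of the commutator, the term that applies $E_{U,v_j}$ first therefore vanishes, and
$$\xi L_v=\xi E_{U,v_1}E_{U,v_2}\cdots E_{U,v_k}.$$
Every prefix of $v$ lies in $\Omega_U$, so the right side is the label obtained from $\xi$ by setting $\xi_U=v$.

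As $v$ and $\xi$ vary, $U$ obtains every piece $X(\xi')$ with $U\in G(\xi')$. It thus knows $X_{T,G}$ for all $G\ni U$, and it recovers $W_{d_U,T}$ with its private cache.

*Performance:* By (8) and (11), the size of $Y_{T,I}$ is at most
$$\frac{1-\vartheta}{\vartheta}\sum_\xi\omega^{-K_t}q^{-|\xi|}\sum_{I\text{-suffixes }w}q^{-|w|}=\frac{1-\vartheta}{\vartheta\binom qs}.$$
By Lemma 2, the rate is at most $\rho_s$ times this number. Letting $D\to\infty$ and then $q\downarrow m$, and using (9), gives (5). ∎

### B. Lower Bound

Fix an uncoded placement. For a library bit, let $T$ be the set of access caches storing it, and let $P$ be the set of users disjoint from $T$ that store it privately. The bit is available to $U$ exactly when $U\cap T\neq\emptyset$ or $U\in P$. For a uniformly chosen bit, the memory constraints give
$$\mathbb E|T|\le x,\qquad\mathbb E|P|\le y.\tag{12}$$

Order the users by their largest element, so that $\max U_j=\nu(j)$. Relabel the caches by a uniform permutation $\pi$. Averaging Lemma 1 over $\pi$ and over all distinct demands gives
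$$R\ge\sum_{j=1}^K\Pr\big[\text{a uniform library bit is available to none of }\pi U_1,\dots,\pi U_j\big].$$

Consider a bit with $|T|=t$ and $|P|=p$, and let $j\le K_t$. The set $\pi([\nu(j)])$ avoids $T$ with probability $\alpha_{\nu(j)}(t)$. Given this event, each of $\pi U_1,\dots,\pi U_j$ is uniform on $\mathcal U_T$. By the union bound, none of them lies in $P$ with conditional probability at least $(1-jp/K_t)^+$. Therefore
$$R\ge\mathbb E f(|T|,|P|),\tag{13}$$
and (12) gives Theorem 3. ∎

### C. Multiplicative Gap

By memory sharing, it suffices to achieve a rate of at most $8r^{3/2}f(t,p)$ at every grid point. If $p=K_t$, the rate is zero. So assume $p<K_t$, which implies $t\le\Lambda-r$.

For $r\le k\le\Lambda-t$, put $\Sigma_k=\sum_{j\le\binom kr}\alpha_{\nu(j)}(t)$. Counting the $(t+r)$-sets by their $r$ smallest elements gives
$$\Sigma_k=\sum_{U\subseteq[k],\,|U|=r}\frac{\binom{\Lambda-\max U}{t}}{\binom\Lambda t}=\rho_r\Pr[H(t+r,k)\ge r].\tag{14}$$
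In particular $f(t,0)=\Sigma_{\Lambda-t}=\rho_r$, which settles $p=0$.

Let $1\le p<K_t$ and $\theta=p/K_t$. Take the largest integer $k$ with $J=\binom kr\le1/\theta$. Then $r\le k\le\Lambda-t$. Both factors in (7) are nonincreasing in $j$, so Chebyshev's sum inequality gives
$$f(t,p)\ge\Sigma_k\Big(1-\frac{\theta(J+1)}2\Big)\ge\frac{1-\theta}{2}\,\Sigma_k\ge\frac{1-\theta}{2}\binom kr\alpha_k(t).\tag{15}$$
In the range used below, $\operatorname{mo}$ increases by $0$ or $1$ when either argument increases by one.

*Case 1: $\operatorname{mo}(t+r,k)\ge r$.* Since $\operatorname{mo}(t+r,0)=0$, some $k'\le k$ has $\operatorname{mo}(t+r,k')=r$. By (3), the variance of $H(t+r,k')$ is less than $r+1$, and
$$\Pr[H(t+r,k)\ge r]\ge\Pr[H(t+r,k')=r]\ge(12r+13)^{-1/2}.$$
Now (14) and (15) give
$$R_1\le(1-\theta)\rho_r\le2\sqrt{12r+13}\,f(t,p)\le8r^{3/2}f(t,p).$$

*Case 2: $\operatorname{mo}(t+r,k)<r$.* The integer $\operatorname{mo}(t+s,k)-s$ is nonnegative at $s=0$, is negative at $s=r$, and falls by at most one at each step. So it vanishes for some $s\le r-1$. For this $s$, the variable $H(t+s,k)$ has mean $\mu<r$ and variance $\sigma^2$, and (3) gives
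$$h:=\frac{\binom ks\binom{\Lambda-k}{t}}{\binom{\Lambda}{t+s}}\ge(1+12\sigma^2)^{-1/2}.$$

Since $r(k-r+2)\ge k+1$, we have
$$(k-r+2)\binom k{r-1}\ge\binom{k+1}{r}>\frac1\theta,$$
so the solution of (4) satisfies $m\le k$. The function $(z-r+2)\binom z{r-1}/\binom zs$ is increasing for $z\ge r-1$. Put $\eta=\frac{k-r+2}{k-r+1}$, so that $(k-r+2)\binom k{r-1}=\eta r\binom kr$. Then (5) and (15) give
$$R_1\le(1-\theta)\frac{\eta r\binom kr}{\binom ks}\cdot\frac{\binom{\Lambda}{t+s}}{\binom\Lambda t}
=(1-\theta)\frac{\eta r}{h}\binom kr\alpha_k(t)
\le2r\sqrt{\eta^2+12\eta^2\sigma^2}\;f(t,p).$$

We claim that $\eta^2\sigma^2\le r$. For $k\le2r$, use $\sigma^2\le k/4$. The product is then at most $r$ when $k=r$, at most $9(r+1)/16\le r$ when $k=r+1$, and at most $8r/9$ when $r+2\le k\le2r$. For $k>2r$ we have $\sigma^2\le r(1-r/k)$. With $b=k-r+1$,
$$\eta^2\Big(1-\frac rk\Big)=\frac{(b+1)(b^2-1)}{b^2k}\le\frac{b+1}{k}\le1.$$
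This proves the claim. Since $\eta\le2$, we conclude that
$$R_1\le2r\sqrt{4+12r}\,f(t,p)\le8r^{3/2}f(t,p).$$
Theorem 4 follows. ∎

### D. One-Shot Delivery

Let $t=r^2$ and $p=\binom{t+r}{r}$. Fix any uncoded placement with one-shot delivery, and define $(T,P)$ for each bit as in Section IV-B. Call a bit *light* if $|T|\le t+r$ and $|P|\le2(r+1)p$. By Markov's inequality, the fraction of light bits is at least
$$1-\frac{r}{r+1}-\frac1{2(r+1)}=\frac1{2(r+1)}.$$

Call a pair $(U,b)$ *good* if $b$ is a light bit of $W_{d_U}$ and $U$ is disjoint from its set $T$ and from every member of its set $P$. For a light bit, these sets cover a number of caches bounded in terms of $r$. Averaging over distinct demands, some demand therefore has at least $(1-o(1))KB/(2(r+1))$ good pairs as $\Lambda\to\infty$. Each of them must occur in a broadcast bit.

Fix a broadcast bit. Let $G$ be the set of users whose summands form good pairs, and let $(T_U,P_U)$ be the sets of the summand $b_U$. Suppose distinct $U,V\in G$ both contain a cache $i$. Then $V\notin P_U$, so $V$ meets $T_U$, and $i\notin T_U$. Bollobás's theorem, applied to the pairs $(U\setminus\{i\},T_U)$, shows that at most $\binom{t+2r-1}{r-1}$ members of $G$ contain $i$.

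Now fix $U\in G$. Every other member of $G$ lies in $P_U$ or meets $T_U$. Also,
$$(t+r)\binom{t+2r-1}{r-1}=r\binom{t+2r-1}{r}\le rp\Big(1+\frac rt\Big)^r\le erp.$$
Thus $|G|\le1+2(r+1)p+erp\le5(r+1)p$, and
$$\liminf_{\Lambda\to\infty}\frac{pR_{OS}}{K}\ge\frac1{10(r+1)^2}.\tag{16}$$

For our scheme, (4) gives $m\sim\Lambda(rp)^{-1/r}$. So for each $s\le r-1$,
$$\limsup_{\Lambda\to\infty}\frac{pR_1}{K}\le\frac{(rp)^{s/r}}{\binom{t+s}{s}}.\tag{17}$$
Take $s=\lfloor r/e\rfloor$. From $p\le(e(r+1))^r$ we get $(rp)^{s/r}\le re^{s+1}r^s$. Moreover, $\binom{t+s}s\ge r^{2s}/s!$ and $s!\le e\sqrt s\,(s/e)^s$. The right side of (17) is therefore at most
$$er\,s!\,(e/r)^s\le er\,s!\,s^{-s}\le e^3r^{3/2}e^{-r/e}.$$
Together with (16) and $10e^3<201$, this proves Proposition 1. ∎

## V. Numerical Comparison

Table I compares rates at $M_p=N/K$. It includes the upper bound of [6, Proposition 1], which uses the scheme of [3] with memory $M_a+M_p/r$. By (13), the last column is a lower bound on every delivery for the placement of [6].

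**Table I.** Rates for $p=1$.

| $(\Lambda,r,t)$ | [6, Theorem 2] | [6, Proposition 1] | Theorem 2 | $f(t,1)$ |
|---|---|---|---|---|
| (4, 2, 1) | 0.500 | 0.722 | 0.417 | 0.417 |
| (5, 2, 1) | 1.333 | 1.625 | 1.200 | 1.067 |
| (6, 2, 2) | 0.833 | 0.860 | 0.700 | 0.600 |
| (6, 3, 1) | 1.750 | 2.290 | 1.550 | 1.400 |
| (6, 3, 2) | 0.250 | 0.365 | 0.200 | 0.200 |
| (10, 3, 4) | 1.229 | 0.561 | 0.536 | 0.440 |

For $(\Lambda,r,t,p)=(5,3,1,2)$, Example 1 of [7] has rate $10/30$ and a lower bound of $7/30$ for its placement. Here $\beta_1=1$ and $\phi_1=7/10$, so Theorem 2 attains $7/30$.

The intermediate values of $s$ in Theorem 1 matter for large access degrees. Take $r=40$, $t=1600$, $p=\binom{1640}{40}$ and $\Lambda\to\infty$. With $s=14$, (17) gives $pR_1/K<6.1\times10^{-6}$ in the limit. By (16), one-shot delivery has $pR_{OS}/K>5.9\times10^{-5}$.

## VI. Optimality for the $\Lambda=t+r+1$ Case

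For $\Lambda=4$, $r=2$ and $t=p=1$, the rate $1/2$ is shown in [6] to be optimal for its placement among deliveries whose transmissions all combine equally many mini-subfiles. We now remove both restrictions and allow any $\Lambda>r$.

**Theorem 5.** Let $2\le r<\Lambda$ and $N\ge K$. For $M_a=N(\Lambda-r-1)/\Lambda$ and $M_p=N/K$, the optimal rate under uncoded placement is
$$R^*_{UC}(\Lambda-r-1,1)=\frac rK\left(1+\frac{r-1}{2(\Lambda-r)}\right).$$
In particular, the rate $5/12$ of Example 1 is optimal under uncoded placement.

*Proof.* Put $\tau=\Lambda-r$. For $t=\tau-1$ and $p=1$, we have $K_t=r+1$, $\beta_{r-1}=1$ and
$$\phi_{r-1}=\frac{r\tau+\binom r2}{\binom\Lambda2},\qquad\binom{t+r-1}{r-1}=\frac{Kr\tau}{\Lambda(\Lambda-1)}.$$
The first term in the minimum in (6) gives the stated rate.

For the converse, put
$$\lambda=1+\frac{r(r+3)}{2\tau},\qquad c=(r+1)\Big(1+\frac r\tau\Big)-1.$$
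We claim that every grid point $(t,p)$, with $\delta=\tau-t$, satisfies
$$Kf(t,p)+\lambda p\ge1+c\delta.\tag{18}$$
For $\delta<0$ the right side is negative. For $\delta=0$ we have $Kf(t,p)=1-p$, and (18) follows from $\lambda\ge1$.

For $\delta\ge1$, we have $K_t=\binom{r+\delta}{r}\ge(r+1)\delta$. Indeed, equality holds at $\delta=1$, and each later increment is at least $\binom{r+1}2\ge r+1$. Also, $K\alpha_r(t)=K_t$ and $K\alpha_{r+1}(t)=K_t\delta/\tau\ge K_t/\tau$. The first $r+1$ terms of (7) give
$$Kf(t,p)\ge K_t-p+\frac1\tau\sum_{j=2}^{r+1}(K_t-jp)=K_t\Big(1+\frac r\tau\Big)-\lambda p.$$
Hence $Kf(t,p)+\lambda p\ge(c+1)\delta\ge1+c\delta$, which proves (18).

Average (18) over a random grid point with $\mathbb E\delta\ge1$ and $\mathbb Ep\le1$. Theorem 3 then yields
$$KR^*_{UC}(\tau-1,1)\ge1+c-\lambda=r+\frac{r(r-1)}{2\tau}.\qquad∎$$

## VII. Conclusions

For $r\ge2$ and $N\ge K$, we determined the optimal CMAP rate under uncoded placement within a factor $8r^{3/2}$ at every memory pair, and exactly at one family of points with $M_p=N/K$. We also lowered the rates of [6], [7] without changing their placement, and showed that one-shot delivery can lose a factor exponential in $r$.

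The scheme of Theorem 1 needs a very large subpacketization, and its guarantee grows with $r$. Whether a gap independent of $r$ is attainable remains open.
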